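\documentclass[oneside,reqno]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title[Inequality problems in Banach spaces]{Critical margin for finite convergence in Banach space inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a reflexive non-Hilbert space of dimension at least three, the Fukushima--Pang algorithm for approximately convex inequalities is guaranteed to converge finitely only on well conditioned problems. We find the threshold exactly for $L^p$ and the Schatten classes, and up to an absolute factor for all such spaces.
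\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Throughout, $X$ is a nonzero real reflexive Banach space. The problem studied here is the \emph{Nonconvex Inequality Problem}
\begin{equation}
\mbox{(NIP):}\quad\mbox{Given }f:X\to\R,\mbox{ produce }x\in X\mbox{ with }f(x)\le0.
\end{equation}
Fukushima's algorithm \cite{Fuk} moves from $x_i$ to the nearest point at which a linearization of $f$ is at most $-\epsilon_i$. For convex $f$ on Euclidean space with a Slater point, it stops after finitely many steps if $\epsilon_i\searrow0$ sublinearly. Pang \cite{Pang} proved a local version in Hilbert space, valid near any $\bar x$ at which $f$ is approximately convex, $f(\bar x)=0$ and $0\notin\partial f(\bar x)$.

The algorithm and all of Pang's hypotheses on $f$ make sense in any reflexive space. The inner product enters only in the proof, which compares angles. This suggests a question: \emph{in a given norm, how well conditioned must the NIP be for the theorem to remain true?}

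The other finite convergence results for subgradient projections and their relatives that we know of, such as \cite{DI,BWWX,KRZ,BT}, also assume an inner product. For other norms there are negative results. Sign descent, which is steepest descent in $\ell^\infty$, can fail on a convex function of two variables because all its steps preserve a linear functional \cite{KRSJ}. See \cite{RQ} for a recent example in $\ell^\infty$, and \cite{PKCGG} for the spectral norm and for momentum. We borrow this mechanism. These examples use nonsmooth norms, and they do not locate a boundary between success and failure.

Inner products have also been characterized by the behavior of alternating projections \cite{Sti} (see also \cite{BL}) and by the contractivity of convex gradient flows \cite{Ohta}. Corollary \ref{cor:char} is a statement of that type. It is the case of threshold zero in our quantitative results.

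\subsection{Contributions of this paper}

We measure conditioning by a \emph{margin} $m(f,\bar x)\in(0,1]$, which acts as the reciprocal of a condition number. The \emph{critical margin} $\theta^*(X)$ is the level above which local finite convergence is guaranteed.

For $1<p<\infty$, we show that every infinite dimensional $L^p$ space and the Schatten class $\mathcal S^p$ have critical margin exactly
\begin{equation}\label{eq:sigmap}
\sigma_p:=\max_{t\in\R}\psi_p(t),\qquad
\psi_p(t):=\frac{\sinh((p-2)t)}{[\cosh t]^{1/p}\,[\cosh((p-1)t)]^{1-1/p}}
\end{equation}
(Theorem \ref{thm:Lp}). Pang's theorem corresponds to $\sigma_2=0$. In $L^4$, condition numbers below $1/\sigma_4=(27/4)^{1/4}\approx1.61$ guarantee finite convergence, and no larger bound does. In $L^p[0,1]$ with $p\ne2$, failure occurs at margin $\sigma_p$ itself, even if all subgradients are used and all earlier halfspaces are kept (Proposition \ref{prop:border}).

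For every $X$ of dimension at least three, we prove that
\[
\sigma(X)/C\le\theta^*(X)\le\sigma(X),
\]
where $\sigma(X)$ measures the asymmetry of Birkhoff orthogonality and $C$ is an absolute constant (Theorem \ref{thm:general}). The constant comes from a compactness argument, and we do not know its best value.

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ for the pairing of $X^*$ with $X$, and use the following symbols.
\begin{itemize}
\item $\B(x,r)$ is a closed ball, and $\dist(x,S)$ is the distance to a set.
\item $J(v):=\{s\in X^*:\|s\|=\|v\|,\ \langle s,v\rangle=\|v\|^2\}$ is the subdifferential of $\frac12\|\cdot\|^2$ at $v$. The space is \emph{smooth} if $J$ is single-valued.
\item $(v,v^*)$ is a \emph{norming pair} if $\|v\|=1$ and $v^*\in J(v)$.
\item $a^{\langle r\rangle}:=|a|^r\operatorname{sgn}a$.
\item $\mathcal S^p$ is the Schatten class of operators on the real space $\ell^2$.
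\end{itemize}

\section{Preliminaries}

This section introduces one quantity attached to the function and one attached to the space. We denote the Clarke subdifferential and directional derivative of a locally Lipschitz function by $\partial f$ and $f^0$; see \cite{Cla}.

\begin{defn}
(Admissible problems) Let $f:X\to\R$ be locally Lipschitz. The pair $(f,\bar x)$ is \emph{admissible} if
\begin{enumerate}
\item $f(\bar x)=0$,
\item $0\notin\partial f(\bar x)$, and
\item $f$ is approximately convex at $\bar x$ \cite{NLT,DG}: each $\eta>0$ admits $r>0$ with
\begin{equation}\label{eq:ac}
f(x)+\langle s,y-x\rangle\le f(y)+\eta\|y-x\|\quad\mbox{for }x,y\in\B(\bar x,r),\ s\in\partial f(x).
\end{equation}
\end{enumerate}
\end{defn}

\begin{defn}
(Margin) The \emph{margin} $m(f,\bar x)$ of an admissible pair is the supremum of those $\theta$ for which some unit vector $d$ satisfies $\langle s,d\rangle\ge\theta\|s\|$ for all $x$ near $\bar x$ and all $s\in\partial f(x)$.
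\end{defn}

Let $L$ be a Lipschitz constant of $f$ near $\bar x$, and let $0<\mu<\dist(0,\partial f(\bar x))$. Separation gives a unit vector $d$ with $f^0(\bar x;-d)<-\mu$. Since $f^0$ is upper semicontinuous,
\begin{equation}\label{eq:muL}
\mu\le\langle s,d\rangle\le\|s\|\le L\quad\mbox{for all }x\mbox{ near }\bar x\mbox{ and }s\in\partial f(x).
\end{equation}
So the margin is at least the reciprocal of the condition number $L/\dist(0,\partial f(\bar x))$. In particular it is positive.

\begin{defn}
(Asymmetry) The \emph{asymmetry} $\sigma(X)$ is the infimum of those $\theta>0$ for which there is $c>0$ such that all norming pairs $(v,v^*)$ and $(w,w^*)$ satisfy
\begin{equation}\label{eq:sigma}
\langle v^*,w\rangle\ge\theta\quad\Longrightarrow\quad\langle w^*,v\rangle\ge c.
\end{equation}
\end{defn}

We have $0\le\sigma(X)\le1$, and $\sigma(X)=0$ in Hilbert space. By the Hahn--Banach theorem, $\sigma$ does not increase on passing to a subspace. It is a uniform variant of the constant of approximate symmetry of Birkhoff orthogonality due to Chmieli\'nski and W\'ojcik \cite{CW}; see also \cite{CKS}.

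\begin{defn}
(Safe radius) A number $\theta>0$ is \emph{safe} if there is $\Lambda>0$ with the following property. Whenever $\|y_0\|\le1$ and, for $j=0,\dots,n$, the point $y_{j+1}$ is a nearest point to $y_j$ in a closed convex set $C_j\supset\B(0,\theta)$, we have $\sum_{j=0}^n\|y_{j+1}-y_j\|\le\Lambda$.
\end{defn}

In Hilbert space every radius is safe, by an estimate going back to Moreau \cite{Mor}. The auxiliary norm in part (b) below is the classical antinorm of a normed plane \cite{Kar,MS}.

\begin{prop}\label{prop:safe}
(Length of projection paths)
\begin{enumerate}
\item[(a)] Every $\theta>\sigma(X)$ is safe.
\item[(b)] If $X$ is smooth and $\dim X=2$, then every $\theta>0$ is safe.
\end{enumerate}
\end{prop}

\begin{proof}
We first find an equivalent norm $N\le\|\cdot\|$ and $c>0$ such that, for every norming pair $(v,v^*)$,
\begin{equation}\label{eq:N}
N(y)\le1,\quad\langle v^*,y\rangle\ge\theta,\quad y^*\in\partial N(y)\quad\Longrightarrow\quad\langle y^*,v\rangle\ge c.
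\end{equation}
For (a), take $N=\|\cdot\|$ and apply \eqref{eq:sigma} to $w=y/\|y\|$.

For (b), take a nonzero alternating bilinear form $[\cdot,\cdot]$, scaled so that $N(y):=\max_{\|u\|\le1}[y,u]\le\|y\|$. Let $y,y^*,v,v^*$ satisfy the hypotheses of \eqref{eq:N}. Then $y^*=[\cdot,u]$ for a maximizer $u$, and $u^*:=[y,\cdot]/N(y)$ belongs to $J(u)$. Applying $v^*$ to the identity $[y,u]v+[u,v]y+[v,y]u=0$ gives
\[
[v,u]\,\langle v^*,y\rangle=N(y)\big(1-\langle u^*,v\rangle\langle v^*,u\rangle\big)\ge0.
\]
Thus $\langle y^*,v\rangle=[v,u]\ge0$. Equality would force $u=\pm v$, hence $u^*=\pm v^*$ by smoothness, and hence $\langle v^*,y\rangle=0$, which is false. The quadruples $(y,y^*,v,v^*)$ in question form a compact set, so $c$ exists.

Now suppose that $N(y_j)\le1$ and $t:=\|y_j-y_{j+1}\|>0$, and put $v:=(y_j-y_{j+1})/t$. Separating $C_j$ from the open ball of radius $t$ about $y_j$ gives $v^*\in J(v)$ with $\langle v^*,y_{j+1}\rangle=\sup_{C_j}v^*\ge\theta$. Hence $\langle v^*,y_j-rv\rangle\ge\theta$ for $0\le r\le t$.

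By \eqref{eq:N}, the convex function $g(r):=N(y_j-rv)$ has right derivative at most $-c$ at each $r\in[0,t]$ with $g(r)\le1$. The largest such $r$ must therefore be $t$, and
\[
N(y_{j+1})-N(y_j)\le t\,g'_+(t)\le-ct.
\]
By induction this holds for all $j$, and summing gives $\Lambda=1/c$.
\end{proof}

Next we estimate the asymmetry of $L^p$. The function $\psi_p$ in \eqref{eq:sigmap} is odd and vanishes at infinity, so its maximum exists, and it is positive for $p\ne2$. For $p=4$, inequality \eqref{eq:moment} below is due to Pinelis \cite{Pin}. The reduction to two-point laws is a standard device, and the passage to operators uses the coupling of Nussbaum and Szko\l a \cite{NS}.

\begin{prop}\label{prop:Lp}
(Asymmetry of $L^p$) Let $1<p<\infty$. If $X=L^p(\nu)$ or $X=\mathcal S^p$, then $\sigma(X)\le\sigma_p$.
\end{prop}

\begin{proof}
We begin by showing that every random variable $u\in L^p$ with $\E u\le0$ satisfies
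\begin{equation}\label{eq:moment}
\E u^{\langle p-1\rangle}\le\sigma_p\,(\E|u|^p)^{1-1/p}.
\end{equation}
Up to a positive factor, a two-valued variable of mean zero is a variable $u_t$ that takes the values $e^t$ and $-e^{-t}$ with probabilities $e^{-t}/(2\cosh t)$ and $e^t/(2\cosh t)$. We have $\E u_t^{\langle p-1\rangle}=\sinh((p-2)t)/\cosh t$ and $\E|u_t|^p=\cosh((p-1)t)/\cosh t$, so
\begin{equation}\label{eq:twopoint}
\E u_t^{\langle p-1\rangle}=\psi_p(t)\,(\E|u_t|^p)^{1-1/p}.
\end{equation}
Any law $\pi\ne\delta_0$ of mean zero is a mixture of such laws and $\delta_0$:
\[
\pi=\pi(\{0\})\delta_0+\frac1{\E u_+}\iint_{a,b>0}(b\delta_a+a\delta_{-b})\,\pi(da)\,\pi(-db).
\]
Concavity of $r\mapsto r^{1-1/p}$ now gives \eqref{eq:moment} when $\E u=0$. If $\E u<0$, scale down the negative part of $u$ until the mean is zero. This raises the left side of \eqref{eq:moment} and does not raise the right side, so \eqref{eq:moment} holds in this case too.

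Let $v,w$ be unit vectors in $L^p(\nu)$, so that $v^*=v^{\langle p-1\rangle}$ and $w^*=w^{\langle p-1\rangle}$. Under the probability measure $|w|^p\nu$, the variable $u:=v/w$ satisfies
\[
\E u=\langle w^*,v\rangle,\qquad\E u^{\langle p-1\rangle}=\langle v^*,w\rangle,\qquad\E|u|^p\le1.
\]
Suppose $\langle w^*,v\rangle<c$, where $0<c\le1$. We apply \eqref{eq:moment} to $u-c$ and use the elementary bound $|a^{\langle p-1\rangle}-(a-c)^{\langle p-1\rangle}|\le C_p\,c^{\min(1,p-1)}(1+|a|^p)$. This yields
\[
\langle v^*,w\rangle\le\sigma_p(1+c)^{p-1}+2C_p\,c^{\min(1,p-1)}.
\]
For $\theta>\sigma_p$, the right side is less than $\theta$ once $c$ is small. So \eqref{eq:sigma} holds with $c$ depending only on $p$ and $\theta$.

The map $v\mapsto2^{-1/p}\left(\begin{smallmatrix}0&v\\v^T&0\end{smallmatrix}\right)$ embeds $\mathcal S^p$ isometrically in the self-adjoint part of a Schatten class. It is therefore enough to treat self-adjoint unit vectors $v,w$, for which $\langle v^*,w\rangle=\operatorname{tr}(v^{\langle p-1\rangle}w)$. Take orthonormal eigenbases with $ve_i=a_ie_i$ and $we'_j=b_je'_j$, and give the pair $(i,j)$ the mass $\nu(i,j):=(e_i\cdot e'_j)^2$. Both marginals of $\nu$ are counting measure. Hence $(i,j)\mapsto a_i$ and $(i,j)\mapsto b_j$ are unit vectors in $L^p(\nu)$, and they produce the same two numbers $\langle v^*,w\rangle$ and $\langle w^*,v\rangle$. The previous case applies.
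\end{proof}

\section{Finite convergence above the critical margin}

Here is the algorithm of \cite{Pang}, with nearest points taken in the norm of $X$. By reflexivity, they exist whenever the polyhedron is nonempty.

\begin{algorithm}\label{alg}
(Fukushima--Pang algorithm) The input is $f$, a point $x_0$, and positive numbers $\epsilon_i$ decreasing strictly to zero.

\textbf{Step 0:} Start with $i=0$.

\textbf{Step 1:} Stop if $f(x_i)\le0$. Otherwise choose a finite nonempty set $D_i\subset\partial f(x_i)$, and let $x_{i+1}$ be a nearest point to $x_i$ in
\[
P_i:=\{x:f(x_i)+\langle s,x-x_i\rangle\le-\epsilon_i\mbox{ for all }s\in D_i\}.
\]

\textbf{Step 2:} Replace $i$ by $i+1$ and repeat Step 1.
\end{algorithm}

\begin{defn}
(Critical margin) Algorithm \ref{alg} is \emph{locally finitely convergent} for $(f,\bar x)$ if there are a neighborhood $U$ of $\bar x$ and $\bar\epsilon>0$ such that it is well defined and stops, for all choices in Step 1, whenever $x_0\in U$, $\epsilon_0<\bar\epsilon$ and $\limsup_i\epsilon_i^{1/i}=1$.

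The \emph{critical margin} $\theta^*(X)$ is the supremum of $m(f,\bar x)$ over the admissible pairs for which this fails, with $\sup\emptyset:=0$.
\end{defn}

The next proof uses neither angles nor projections onto sublevel sets of $f$. It exhibits, for each $k$, a ball that lies in all later polyhedra.

\begin{thm}\label{thm:pos}
(Finite convergence) Let $(f,\bar x)$ be admissible, and suppose $m(f,\bar x)>\theta$ for a safe $\theta$. Then there are a neighborhood $U$ of $\bar x$ and numbers $\bar\epsilon>0$ and $K>1$ with the following property. If $x_0\in U$ and $\epsilon_0<\bar\epsilon$, then Algorithm \ref{alg} is well defined, and
\begin{equation}\label{eq:rate}
f(x_n)+\epsilon_n\le K(1-1/K)^n\,[f(x_0)+\epsilon_0]
\end{equation}
as long as $x_0,\dots,x_n$ are infeasible. In particular the algorithm is locally finitely convergent, and $\theta^*(X)\le\sigma(X)$.
\end{thm}

\begin{proof}
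Let $\Lambda$ be the constant attached to $\theta$. We make three choices in turn.
\begin{enumerate}
\item[(R1)] Using the margin and \eqref{eq:muL}, pick a unit vector $d$ and $\beta,\mu,L,r>0$ such that $\langle s,d\rangle\ge(\theta+\beta)\|s\|$ and $\mu\le\|s\|\le L$ for all $s\in\partial f(\B(\bar x,r))$.
\item[(R2)] Shrink $r$ so that \eqref{eq:ac} holds with $\eta:=\beta\mu/(1+\Lambda)$.
\item[(R3)] Pick $U$ and $\bar\epsilon$ with $\|x-\bar x\|+\Lambda(|f(x)|+\bar\epsilon)/\eta\le r$ for all $x\in U$.
\end{enumerate}
Write $h_i:=f(x_i)+\epsilon_i$.

\textbf{Claim 1:} If $x_k,\dots,x_n$ are infeasible and lie in $\B(\bar x,r)$, then $P_n\ne\emptyset$ and
\begin{equation}\label{eq:tail}
\sum_{i=k}^n\|x_{i+1}-x_i\|\le\Lambda h_k/\eta.
\end{equation}

Put $R:=h_k/\eta$ and $B:=\B(x_k-Rd,\theta R)$. We show by induction that $B\subset P_i$ for $k\le i\le n$. Assume that $B$ lies in $P_k,\dots,P_{i-1}$. The map $x\mapsto d+(x-x_k)/R$ preserves nearest points, and it sends $B$ to $\B(0,\theta)$ and $x_k$ to a unit vector. Since $\theta$ is safe, $\|x_i-x_k\|\le\Lambda R$. For $z\in B$ and $s\in\partial f(x_i)$, (R1) gives $\langle s,z-x_k\rangle\le-\beta\mu R$. By (R2),
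\begin{align*}
f(x_i)+\langle s,z-x_i\rangle&=f(x_i)+\langle s,x_k-x_i\rangle+\langle s,z-x_k\rangle\\
&\le f(x_k)+\eta\Lambda R-\beta\mu R\\
&=f(x_k)-\eta R=-\epsilon_k\le-\epsilon_i.
\end{align*}
Thus $B\subset P_i$. One more use of safety gives \eqref{eq:tail}.

\textbf{Claim 2:} The algorithm is well defined, and its iterates stay in $\B(\bar x,r)$.

This follows by induction on $n$ from (R3) and Claim 1 with $k=0$.

\textbf{Claim 3:} Inequality \eqref{eq:rate} holds.

Since $x_{i+1}\in P_i$, we have $h_i\le L\|x_{i+1}-x_i\|$. Put $T_k:=\sum_{i=k}^nh_i$ and $K:=\max(2,L\Lambda/\eta)$. Then \eqref{eq:tail} gives $T_k\le Kh_k$, so $T_{k+1}=T_k-h_k\le(1-1/K)T_k$. Hence $h_n=T_n\le(1-1/K)^nKh_0$.

If the algorithm never stopped, \eqref{eq:rate} would give $\limsup_n\epsilon_n^{1/n}<1$. This proves local finite convergence. The bound on $\theta^*(X)$ follows from Proposition \ref{prop:safe}(a).
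\end{proof}

\section{Failure below the critical margin}

All our counterexamples are convex. We start with a general form of the obstruction in \cite{KRSJ}.

\begin{prop}\label{prop:trap}
(Conserved functionals) Let $(v_j,v_j^*)$, $j=1,\dots,n$, be norming pairs, and let $F:=\conv\{v_1^*,\dots,v_n^*\}$. If some $\phi\in F$ vanishes at every $v_j$, then $\theta^*(X)\ge\dist(0,F)$.
\end{prop}

\begin{proof}
We may assume $0\notin F$. The function $f:=\max_j\langle v_j^*,\cdot\rangle$ is convex and $1$-Lipschitz, and $\partial f(0)=F$. So $(f,0)$ is admissible, with margin at least $\dist(0,F)$.

Take any tolerances and any $x_0$ with $\langle\phi,x_0\rangle>0$. Such points exist arbitrarily near $0$. At step $i$, choose $D_i=\{v_j^*\}$ for an index $j$ active at $x_i$. Then $x_{i+1}:=x_i-[f(x_i)+\epsilon_i]v_j$ is a nearest point of $P_i$. These steps preserve $\phi$, so $f(x_i)\ge\langle\phi,x_i\rangle=\langle\phi,x_0\rangle>0$ for all $i$.
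\end{proof}

\begin{thm}\label{thm:Lp}
(Critical margin of $L^p$) Let $1<p<\infty$. If $X$ is an infinite dimensional $L^p$ space or $X=\mathcal S^p$, then $\theta^*(X)=\sigma(X)=\sigma_p$.
\end{thm}

\begin{proof}
Theorem \ref{thm:pos} and Proposition \ref{prop:Lp} give $\theta^*(X)\le\sigma(X)\le\sigma_p$.

For the reverse inequality, take $t$ such that $e^{-t}/(2\cosh t)$ is a rational number $k/n$. Such $t$ are dense in $\R$. The space $X$ contains an isometric copy of $\ell^p_n$. In it, let $v_1$ be the normalization of a vector with $k$ entries $e^t$ and $n-k$ entries $-e^{-t}$. Its entries sum to zero. Let $v_1,\dots,v_n$ be its cyclic shifts, and take $v_j^*\in J(v_j)$.

On $\ell^p_n$ we have $v_j^*=v_j^{\langle p-1\rangle}$. So $\phi:=\frac1n\sum_jv_j^*$ restricts to a multiple of the sum of the coordinates, and it vanishes at every $v_j$. By \eqref{eq:twopoint}, each $v_j^*$ takes the value $\psi_p(t)$ at the unit vector $n^{-1/p}(1,\dots,1)$. Hence $\dist(0,F)\ge\psi_p(t)$, and Proposition \ref{prop:trap} gives $\theta^*(X)\ge\psi_p(t)$. Now take the supremum over $t$.
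\end{proof}

One might hope to lower the threshold by choosing the subgradients well, or by keeping old halfspaces. In $L^p[0,1]$ neither helps.

\begin{prop}\label{prop:border}
(Failure at the threshold) Let $X=L^p[0,1]$ with $1<p<\infty$ and $p\ne2$. There is a convex Lipschitz function $f$ such that $(f,0)$ is admissible with margin $\sigma_p$, and such that the following holds for every positive constant function $x_0$ and all tolerances. Algorithm \ref{alg} has exactly one run, and this run never stops. The same is true if $P_i$ is replaced by $P_0\cap\dots\cap P_i$.
\end{prop}

\begin{proof}
Let $t$ maximize $\psi_p$, and let $v_0,v_1,\dots$ be independent copies of $u_t/\|u_t\|_p$. By \eqref{eq:twopoint}, $\langle v_j^*,1\rangle=\sigma_p$. By independence and $\E v_k=0$, we have $\langle v_j^*,v_k\rangle=0$ for $j\ne k$. Put $\lambda_j:=1+\frac1{j+1}$ and
\[
f(x):=\sup_j\lambda_j\langle v_j^*,x\rangle.
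\]
The closed convex set $\{s:\langle s,1\rangle\ge\sigma_p\max(1,\|s\|)\}$ contains every $\lambda_jv_j^*$, and hence every subgradient of $f$. So $(f,0)$ is admissible, with margin at least $\sigma_p$.

For a constant $\alpha>0$, define $x_i:=\alpha-\sum_{j<i}(\sigma_p\alpha+\epsilon_j/\lambda_j)v_j$. Then $\lambda_j\langle v_j^*,x_i\rangle$ equals $-\epsilon_j$ for $j<i$, and equals $\lambda_j\sigma_p\alpha$ for $j\ge i$. Thus $f(x_i)>0$, and $f$ coincides with $\lambda_iv_i^*$ near $x_i$. This forces $P_i=\{x:\lambda_i\langle v_i^*,x\rangle\le-\epsilon_i\}$. By strict convexity of the norm, the only nearest point to $x_i$ in $P_i$ is $x_{i+1}$. It lies in $P_0\cap\dots\cap P_i$, so it is the nearest point of that set too.

Since the run never stops, Theorem \ref{thm:Lp} shows that the margin cannot exceed $\sigma_p$.
\end{proof}

A general norm has no symmetries to average over. We show instead that if no three functionals give a strong obstruction, then $J$ is nearly linear up to scaling. The starting point is Kakutani's theorem \cite{Kak}: \emph{a normed space of dimension at least three is an inner product space if each of its two dimensional subspaces is the range of a linear projection of norm one.} Stability of the related theorem of Blaschke was studied by Gruber \cite{Gru}. We need an error bound for $J$ itself. We obtain it by carrying errors through the classical proof that collineations are projective, using the doubling argument of Hyers \cite{Hye}.

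\begin{thm}\label{thm:general}
(Critical margin of a general space) There is an absolute constant $C$ such that $\sigma(X)/C\le\theta^*(X)\le\sigma(X)$ whenever $\dim X\ge3$.
\end{thm}

\begin{proof}
Only the lower bound remains. Define
\[
\tau(X):=\sup\ \min_{|c_1|+|c_2|+|c_3|=1}\|c_1v_1^*+c_2v_2^*+c_3v_3^*\|,
\]
where the supremum is over triples of norming pairs with $v_1,v_2,v_3$ linearly dependent. For such a triple, some nontrivial combination of the $v_j^*$ vanishes on the span of the $v_j$. After replacing some pairs by their negatives and rescaling, it is a convex combination. Proposition \ref{prop:trap} therefore gives $\theta^*(X)\ge\tau(X)$, and it suffices to prove $\sigma(X)\le C\tau(X)$.

By the Hahn--Banach theorem, $\tau(E)\le\tau(X)$ for every subspace $E$. Below, $|\cdot|$ is the Euclidean norm on $\R^3$, and functionals act by the dot product.

\textbf{Claim 1:} For each $\delta>0$ there is $\tau_0>0$ such that every three dimensional space $E$ with $\tau(E)\le\tau_0$ has linear coordinates in which $|s-v|\le\delta|v|$ for all $v$ and all $s\in J(v)$.

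Suppose that spaces $E_n$ with $\tau(E_n)\to0$ have no such coordinates, and let $J_n$ be their duality maps. By compactness of the Banach--Mazur compactum, we may assume that their norms converge locally uniformly to a norm on $\R^3$.

Fix a two dimensional subspace $\Pi$ and a free ultrafilter. For $v\in\Pi$, let $s(v)$ be the limit along the ultrafilter of some choice of $s_n(v)\in J_n(v)$. Then $s(v)\in J(v)$ for the limit norm. Since $\tau(E_n)\to0$, any three of the $s(v)$ are linearly dependent, so some $e\ne0$ is annihilated by all of them. Hence $\|v+te\|\ge\|v\|$ for $v\in\Pi$ and $t\in\R$. It follows that $e\notin\Pi$ and that the projection onto $\Pi$ along $e$ has norm one.

By Kakutani's theorem, the limit norm is $|\cdot|$ in suitable coordinates. If $|v_n|=1$ and $s_n\in J_n(v_n)$, then every cluster point $(v,s)$ has $s=v$. So these coordinates work for all large $n$, a contradiction.

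\smallskip
From now on, $\delta$ is a sufficiently small absolute constant, and so is $\tau_0$, which is chosen to satisfy Claim 1. All constants in $O(\cdot)$ are absolute. Write $\tau:=\tau(X)$. If $\tau>\tau_0$, then $\sigma(X)\le1\le\tau/\tau_0$, so we assume $\tau\le\tau_0$. Let $E$ be a three dimensional subspace of $X$ with the coordinates of Claim 1, and let $J$ denote its duality map.

\textbf{Claim 2:} There is a matrix $A=I+O(\delta)$ such that, for all $v\in E$, every $s\in J(v)$ has the form
\begin{equation}\label{eq:lin}
s=\rho\,\big(Av+O(\tau)|v|\big)\quad\mbox{for some }\rho\in[0.7,1.3].
\end{equation}

Let $e_1,e_2,e_3$ be the standard basis and $e_0:=(1,1,1)$. Pick $s_j\in J(e_j)$, write $s_0=\sum_{j=1}^3\lambda_js_j$, and set $Ae_j:=\lambda_js_j$ for $j=1,2,3$. Then $\lambda_j=1+O(\delta)$ and $A=I+O(\delta)$. The map $G:=A^{-1}J$ satisfies $e_j/\lambda_j\in G(e_j)$ and $e_0\in G(e_0)$. Also $|u-v|\le|v|/10$ for all $u\in G(v)$. By the definition of $\tau$,
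\begin{equation}\label{eq:det}
\det(u,u',u'')=O(\tau)
\end{equation}
whenever $u,u',u''$ are values of $G$ at three linearly dependent vectors with Euclidean lengths in $[1,3]$.

For $x,y\in[-2,2]$, each element of $G(x,y,1)$ can be written as $\rho\,(\xi,\zeta,1)$, with $\rho\in[0.7,1.3]$ and $\xi,\zeta=O(1)$. Let $a(x)$ be the value of $\xi$ for one element of $G(x,0,1)$, and let $b(y)$ be the value of $\zeta$ for one element of $G(0,y,1)$. We apply \eqref{eq:det} to several triples.
\begin{itemize}
\item The triples $\{e_2,(x,y,1),(x,0,1)\}$ and $\{e_1,(x,y,1),(0,y,1)\}$ show that \emph{every} element of $G(x,y,1)$ has $\xi=a(x)+O(\tau)$ and $\zeta=b(y)+O(\tau)$. In particular, $a(0)$, $b(0)$ and $a(1)-1$ are $O(\tau)$.
\item The triple $\{e_3,e_0,(x,x,1)\}$ gives $b(x)=a(x)+O(\tau)$.
\item The triples $\{e_3,e_0,(1,1,0)\}$ and $\{e_1,e_2,(1,1,0)\}$ show that any $z\in G(1,1,0)$ equals $z_1(1,1,0)+O(\tau)$. Here $z_1\ge0.8$.
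\item For $x,y\in[-1,1]$, the triple $\{(1,1,0),(x+y,y,1),(x,0,1)\}$ then gives $a(x+y)-a(x)=b(y)-b(0)+O(\tau)$.
\end{itemize}
So the bounded function $g(x):=a(x)-x$ satisfies $g(0),g(1)=O(\tau)$ and
\[
g(x+y)=g(x)+g(y)+O(\tau)\quad\mbox{for }x,y\in[-1,1].
\]
Let $M:=\sup_{[0,1]}|g|$. For $x\in[0,1]$ we have $2g(x)=g(2x)+O(\tau)$, and if $2x>1$ we also have $g(2x)=g(2x-1)+O(\tau)$. Hence $2M\le M+O(\tau)$, that is, $M=O(\tau)$. Since $g(-x)=-g(x)+O(\tau)$, we get $g=O(\tau)$ on $[-1,1]$.

This proves \eqref{eq:lin} for $v=(x,y,1)$ with $|x|,|y|\le1$. The properties of $G$ that we used are invariant under permutations of the coordinates, and $J(tv)=tJ(v)$ for all real $t$. So \eqref{eq:lin} holds for every $v$.

\textbf{Claim 3:} In \eqref{eq:lin}, $A$ can be replaced by its symmetric part $S$.

Put $W:=A-S$. Take orthonormal vectors $e,e'$, and let $\gamma(t):=e\cos t+e'\sin t$. The function $\log\|\gamma(t)\|$ is Lipschitz and periodic. Wherever its derivative exists, it equals $(s\cdot\gamma')/(s\cdot\gamma)$ for any $s\in J(\gamma(t))$. Since $W\gamma\cdot\gamma=0$ and $W\gamma\cdot\gamma'=We\cdot e'$, Claim 2 yields
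\[
0=\int_0^{2\pi}\frac{S\gamma\cdot\gamma'}{S\gamma\cdot\gamma}\,dt+(We\cdot e')\int_0^{2\pi}\frac{dt}{S\gamma\cdot\gamma}+O(\tau).
\]
The first integrand is the derivative of $\frac12\log(S\gamma\cdot\gamma)$, so its integral is zero. The second integral is at least $\pi$. Thus $W=O(\tau)$, which proves the claim.

\smallskip
Finally, let $(v,v^*)$ and $(w,w^*)$ be norming pairs of $X$, and choose $E$ containing $v$ and $w$. Applying Claim 3 to the restrictions of $v^*$ and $w^*$ gives
\[
\langle v^*,w\rangle=\rho\,Sv\cdot w+O(\tau),\qquad\langle w^*,v\rangle=\rho'\,Sv\cdot w+O(\tau),
\]
with $\rho'/\rho\in[\frac12,2]$. So there is an absolute constant $C_1$ such that $\langle w^*,v\rangle\ge\frac12\langle v^*,w\rangle-C_1\tau$ whenever $\langle v^*,w\rangle\ge0$. Therefore $\sigma(X)\le2C_1\tau$.
\end{proof}

\begin{cor}\label{cor:char}
(Spaces in which Pang's theorem holds) Algorithm \ref{alg} is locally finitely convergent for every admissible pair if and only if $X$ is a Hilbert space or a smooth two dimensional space.
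\end{cor}

\begin{proof}
Margins are positive, so the property in question is $\theta^*(X)=0$. Sufficiency follows from Proposition \ref{prop:safe} and Theorem \ref{thm:pos}.

Conversely, let $\theta^*(X)=0$. A line is a Hilbert space. If $\dim X\ge3$, then $\tau(X)=0$, so Claim 1 above applies to each three dimensional subspace with every $\delta>0$. As $\|v\|^2=s\cdot v$ for $s\in J(v)$, the parallelogram law follows. If $\dim X=2$ and a unit vector $v$ has distinct $v_1^*,v_2^*\in J(v)$, these functionals are linearly independent. Proposition \ref{prop:trap}, applied to $(v,v_1^*)$ and $(-v,-v_2^*)$ with $\phi=\frac12(v_1^*-v_2^*)$, would then give $\theta^*(X)>0$.
\end{proof}

The threshold is a feature of the algorithm rather than of the NIP. In a uniformly convex space, it disappears if one linearizes at $x_0$ and always projects $x_0$. This is the idea behind the null steps of Wolfe's method \cite{Wol}, and we include the short argument for contrast.

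\begin{prop}
(Anchored variant) Let $X$ be uniformly convex with modulus $\delta_X$. Let $(f,\bar x)$ be admissible, with $\mu$, $L$ and $d$ as in \eqref{eq:muL}. Given $x_0$ with $h:=f(x_0)>0$, choose $s_i\in\partial f(x_i)$, and let $x_{i+1}$ be the nearest point to $x_0$ in
\[
Q_i:=\{x:\langle s_j,x-x_0\rangle\le-2h\mbox{ for all }j\le i\}.
\]
If $x_0$ is near enough to $\bar x$, then $f(x_n)\le0$ for some $n\le1+\log(L/\mu)/\delta_X(\frac{\mu}{4L})$.
\end{prop}

\begin{proof}
For $x_0$ near $\bar x$, both \eqref{eq:muL} and \eqref{eq:ac} with $\eta=\mu/4$ hold on $\B(x_0,2h/\mu)$. By induction, $x_0-(2h/\mu)d\in Q_i$ for all $i$, and the numbers $r_i:=\|x_i-x_0\|$ satisfy $2h/L\le r_1\le r_2\le\dots\le2h/\mu$.

Suppose $i\ge1$ and $f(x_i)>0$. Then \eqref{eq:ac} gives $\langle s_i,x_i-x_0\rangle\ge-3h/2$. Since $x_{i+1}\in Q_i$, we get $\|x_{i+1}-x_i\|\ge\frac h{2L}\ge\frac\mu{4L}r_{i+1}$. The midpoint of $x_i$ and $x_{i+1}$ lies in $Q_{i-1}$, so uniform convexity gives $r_i\le[1-\delta_X(\frac\mu{4L})]\,r_{i+1}$. This can happen at most $\log(L/\mu)/\delta_X(\frac\mu{4L})$ times.
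\end{proof}

\end{document}
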